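# On the Query Complexity of Conjunctions and Decision Trees of Counting Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

A counting function tests a linear congruence modulo $N$ on $Z_N^n$. Bshouty, Chen, Decatur and Homer showed that disjunctions of counting functions (DOCFs) are efficiently learnable. They asked whether conjunctions of DOCFs, and decision trees of counting functions, are learnable as well. We prove unconditional lower bounds for both classes, for fixed $N$ and large $n$, with membership and equivalence queries.

We first show that learning a conjunction of $m$ DOCFs, with conjunctions of $s$ DOCFs as hypotheses, takes $m^{\Theta(n/\log s)}$ queries. This holds for every $N\ge 2$ and all $n^2\le m\le s\le 2^{cn}$, where $c>0$ depends on $N$. In particular, hypotheses of polynomial size force $2^{\Omega(n)}$ queries.

We then consider decision trees with $m$ leaves, $n^2\le m\le 2^n$, whose nodes are arbitrary counting functions. If $N$ is not a power of two, a learner with tree hypotheses needs either $2^{\Omega(\sqrt{n\log m})}$ queries or hypotheses of that size. This bound is also tight.

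Both lower bounds allow randomized learners with unlimited time. They remain true when a hypothesis of size $s$ may be any conjunction of $s$ arbitrarily long disjunctions of counting functions and their negations.

## 1 Introduction

A basic question about a class of formulas is whether it can be identified with few queries when the hypotheses are formulas of the same kind. For DNF formulas, the negative results closest to ours are of three types.

1. Some hold for equivalence queries alone. Angluin [2] proved a superpolynomial bound. Hellerstein, Kletenik, Sellie and Servedio [17] gave an algorithm with DNF hypotheses and $2^{\tilde O(\sqrt n)}$ queries, which is essentially optimal in that model.
2. Some allow membership queries but keep the hypothesis almost as small as the target. Hellerstein and Raghavan [19] proved a superpolynomial bound for $m$-term targets and $m^{1+\epsilon}$-term hypotheses, for some $\epsilon>0$.
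3. Some allow any efficiently computable hypotheses, but bound only the running time and rest on cryptographic assumptions (see [3] and [11]).

Bshouty, Chen, Decatur and Homer [5] studied an algebraic generalization in which the literals are counting functions. They showed that a DOCF is learnable with $O(n\log N)$ equivalence queries. With membership queries they learned conjunctions of $m$ DOCFs when $m$ is less than the smallest prime factor of $N$, and also monotone conjunctions of diagonal DOCFs. These algorithms describe the zeros of the target by a short union of cosets. Later, González, Hermo and Lin [14] learned unions of intersecting cosets in one dimension. Open Problems 6 and 4 of [5] ask about general conjunctions of DOCFs and about decision trees of counting functions.

The DNF query bounds do not answer these questions. A single coset may need exponentially many DNF terms, so the learner has much stronger hypotheses.

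In this paper we answer both questions negatively for hypotheses of the same kind as the target, and we determine the exponents up to constant factors. For conjunctions of DOCFs we obtain the trade-off between queries and hypothesis size, for every fixed modulus. For trees we determine the smallest possible maximum of the two, for every fixed modulus that is not a power of two. We take the nodes of a tree to be arbitrary counting functions, and make no claim about nodes that test a single variable. Some restriction on hypotheses is necessary, because the halving algorithm learns both classes with polynomially many queries.

Our proofs use several known ideas.

- The adversary argument is that of approximate fingerprints and certificates [2, 16, 18].
- Targets that check a computation, so as to make membership queries useless, appear in [3].
- Majorities of random consistent concepts are used as hypotheses in [6].
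- The tree construction uses rank-one matrices, with which Göös, Harms and Riazanov [15] separated randomized from deterministic parity decision trees. Their randomized trees have constant error. A query lower bound needs error far below the reciprocal of the tree size, and for $N>2$ it must also handle leaves that are not cosets.

The rest of the paper is arranged as follows. Section 2 defines the classes. Section 3 gives the learning model and the adversary argument. Section 4 proves the upper bound. Sections 5 and 6 prove the lower bounds for conjunctions of DOCFs and for decision trees. Section 7 lists open problems.

## 2 Preliminaries

### 2.1 Counting Functions

Let $Z_N$ be the ring of integers modulo $N$. Logarithms are to base 2, and $|x|$ is the number of nonzero entries of a vector $x$. For a boolean-valued function $F$, let $S(F)=F^{-1}(0)$.

For $a\in Z_N^n$ and $b\in Z_N$, the *counting function* $C^N_{a,b}$ is 0 at $x$ if $a\cdot x\equiv b \pmod N$, and is 1 otherwise. The zero set of a DOCF is the solution set of a linear system. We call such a set a *coset*, and allow it to be empty. Thus $F$ is a conjunction of $m$ DOCFs exactly when $S(F)$ is a union of $m$ cosets.

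A *counting tree* is a binary decision tree with a counting function at each internal node and a value 0 or 1 at each leaf. The *size* of a counting tree is its number of leaves. The size of a conjunction of DOCFs is its number of DOCFs.

### 2.2 Counting Functions via Cells

A *form* is a function $f(x)=a\cdot x+b$. A *cell* is a set
$$A=\{x \mid f(x)\ne 0 \text{ for all } f\in\mathcal F\},$$
where $\mathcal F$ is any set of forms, called the *defining forms* of $A$. We place no bound on $|\mathcal F|$.

An equation $f=0$ is the conjunction of the conditions $f-c\neq0$ for $c\ne 0$. Hence the zero set of any disjunction of counting functions and negated counting functions is a cell. So is the set of examples that reach a given leaf of a counting tree.

We call $h$ an *$s$-cell function* if $S(h)$ is a union of at most $s$ cells. Conjunctions of DOCFs and counting trees of size at most $s$ are $s$-cell functions.

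**Lemma 2.2.1.** *Let $p$ be prime. If the linear parts of the defining forms of a cell in $Z_p^n$ have rank at least $r$, then the cell contains at most a fraction $2^{-r/p}$ of $Z_p^n$.*

**Proof.** Forms with independent linear parts take independent uniform values at a uniform point. The fraction is therefore at most $(1-1/p)^r\le 2^{-r/p}$. □

## 3 The Learning Model

We use Angluin's model [1]. A membership query $x$ returns the value $F(x)$ of the target $F$. An equivalence query $h$ returns "yes" if $h=F$, and otherwise a counterexample chosen by the teacher. The learner *succeeds* when it receives "yes". It may be randomized, and we do not charge for computation.

A class is *$(s,\epsilon)$-hard* if there are a random member $F$ of the class and a fixed function $g$ such that:

**H1:** $\Pr[F(x)\ne g(x)]\le\epsilon$ for every example $x$.

**H2:** $g$ is not an $s$-cell function.

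**Lemma 3.1.** *Suppose a class is $(s,\epsilon)$-hard, and a learner asks at most $Q$ queries and uses $s$-cell hypotheses. Then for some target and teacher it succeeds with probability at most $Q\epsilon$.*

**Proof.** By H2, for each $s$-cell function $h$ we can fix an example $x_h$ with $h(x_h)\ne g(x_h)$. The teacher returns $x_h$ whenever it is a counterexample.

Fix the learner's coins, and consider the run in which all queries are answered according to $g$. This run involves at most $Q$ examples and never receives "yes". If $F$ agrees with $g$ on these examples, the run on $F$ is identical. By H1 this happens with probability at least $1-Q\epsilon$. Averaging over the coins and then fixing $F$ proves the lemma. □

The next lemma allows us to work over a prime field.

**Lemma 3.2.** *Let $p$ be a prime factor of $N$, and let $n_0\le n$. If conjunctions of $m$ DOCFs over $Z_p^{n_0}$ are $(s,\epsilon)$-hard, then so are conjunctions of $m$ DOCFs over $Z_N^n$. The same holds for counting trees, with the size $m$ increased by at most $n$.*

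**Proof.** Embed $Z_p^{n_0}$ in $Z_N^n$ by $\iota(x)=((N/p)x,0,\ldots,0)$. The image is defined by $n$ equations, namely $py_i\equiv0$ for $i\le n_0$ and $y_i\equiv 0$ for $i>n_0$. Transfer $F$ and $g$ to the image, and give both the value 1 elsewhere. This preserves H1.

The equation $a\cdot x\equiv b\pmod p$ is equivalent to $a\cdot\iota(x)\equiv (N/p)b\pmod N$, where $a$ is padded with zeros. To represent the new $F$, add the $n$ equations to each coset, or test them at the top of the tree.

Finally, a condition $a\cdot\iota(x)\not\equiv b\pmod N$ is always true if $N/p$ does not divide $b$. Otherwise it says that a form modulo $p$ is nonzero. Hence the preimage of a cell is a cell, and H2 is preserved. □

## 4 An Upper Bound

The following algorithm adapts the sampling method of [6]. It is not time efficient.

**Theorem 4.1.** *Let $4\le m\le s$. Conjunctions of DOCFs of size at most $m$, and counting trees of size at most $m$, are each learnable with*
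$$O\left(mn^2\log N\cdot m^{3n\log N/\log s}\right)$$
*equivalence queries, using hypotheses of the same kind and of size at most $s$.*

Let $\mathbf C$ be either class. Let $r\geq 1$ be the largest integer with $m^{2r-1}\le s$, and put $\epsilon=N^{-n/r}/4$.

**The Learning Algorithm**

**Step 1.** $V\leftarrow\mathbf C$.

**Step 2.** Find a majority $h$ of $2r-1$ members of $V$ such that, at every example, more than $\epsilon|V|$ members of $V$ agree with $h$.

**Step 3.** Ask $EQ(h)$. If the answer is "yes", stop. Otherwise remove from $V$ all functions that agree with $h$ on the counterexample, and go to Step 2.

**Proof of Theorem 4.1.** We first show that $h$ exists. Choose the $2r-1$ members independently and uniformly. At an example $x$, at most one value is taken by $\epsilon|V|$ or fewer members of $V$. The majority takes that value with probability at most $\binom{2r-1}{r}\epsilon^r<N^{-n}$. A union bound over $x$ gives $h$.

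For trees, evaluating the chosen trees in succession gives a tree for $h$ of size at most $m^{2r-1}$. For conjunctions of DOCFs, $S(h)$ is the union of the $r$-fold intersections of the chosen zero sets. It is therefore a union of at most $\binom{2r-1}{r}m^r\le 4^{r-1}m^r\le m^{2r-1}$ cosets.

Every submodule of $Z_N^n$ is generated by $n$ elements, so there are at most $N^{n(n+1)}+1$ cosets. There are at most $(8N^{n+1})^m$ trees. In both cases $\ln|\mathbf C|=O(mn^2\log N)$. The target is never removed from $V$, so at most $\epsilon^{-1}\ln|\mathbf C|+1$ queries are asked. Since $s<m^{2r+1}\le m^{3r}$, we have $1/r<3\log m/\log s$, and the bound follows. □

For fixed $N$ and $n\le m\le s\le 2^n$, this bound is $m^{O(n/\log s)}$.

## 5 A Lower Bound for Conjunctions of DOCFs

In this section we show that Theorem 4.1 is optimal for conjunctions of DOCFs, up to the constant in the exponent, even with membership queries.

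**Theorem 5.1.** *For every $N\ge2$ there is $c>0$ such that the following holds for all large $n$ and all $n^2\le m\le s\le 2^{cn}$. Any learner for conjunctions of $m$ DOCFs over $Z_N^n$ that uses $s$-cell hypotheses and succeeds with probability at least $1/2$ needs at least $\frac12 m^{cn/\log s}$ queries.*

The targets first enforce that a vector is either very sparse or quite dense. They then separate these two cases by testing whether the vector vanishes on one of several random sets.

### 5.1 The Targets

Fix a prime $p\mid N$. We use the parity check matrix of an expander code [21], and include the standard existence proof.

**Lemma 5.1.1.** *There is $\delta\in(0,1)$ such that, for all large $D$ and $L=\lfloor D/16\rfloor$, some $L\times D$ matrix $H$ over $Z_p$ has at most 8 nonzero entries in each column and satisfies*
$$|Hx|\ge4|x|\quad\text{whenever } |x|\le\delta D.$$

**Proof.** Each column picks 8 rows independently and uniformly. Let $H_{ji}$ be the number of times column $i$ picks row $j$, modulo $p$.

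Among the $8t$ picks of $t$ fixed columns, at least $2t$ repeat an earlier pick with probability at most $2^{8t}(8t/L)^{2t}$. There are at most $(3D/t)^t$ sets of $t$ columns. The product of these two bounds is $(3\cdot2^{14}\,tD/L^2)^t$, which is at most $3^{-t}$ for $t\le\delta D$ and a small constant $\delta$.

Hence, for some outcome, every set of $t$ columns with $1\le t\le\delta D$ has fewer than $2t$ repeats. At least $4t$ rows are then picked exactly once by the set. If the set is the support of $x$, then $Hx$ is nonzero in each of these rows. □

Set
$$w=2p\lceil\log s+2\rceil.$$
By adding bits in a balanced tree, one obtains a boolean circuit that accepts $\sigma\in\{0,1\}^L$ exactly when $|\sigma|\le 8w$. It has at most $c_0L$ gates of fan-in two, for an absolute constant $c_0$. Put $D=\lfloor n/(c_0+2)\rfloor$. If $c$ is small enough and $n$ is large, then
$$\log m\le w\le\delta D/16. \tag{5.1}$$

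An example is a triple $(x,\sigma,z)$ over $Z_p$, where $x$ has $D$ entries, $\sigma$ has $L$ entries, and $z$ has one entry for each gate. There are at most $n$ entries in all. The example is *valid* if:

1. All entries of $\sigma$ and $z$ are 0 or 1.
2. Each gate has the correct value given its inputs, and the output gate has value 1.
3. For each $j$, if $\sigma_j=0$ then $(Hx)_j=0$.

These are $O(n)$ conditions, and each depends on at most three linear forms. The invalid examples therefore form a union of $O(p^3n)$ cosets. This number is at most $m/2$ for large $n$.

A valid example has $|Hx|\le8w$. By Lemma 5.1.1 it is either *light*, meaning $|x|\le2w$, or *heavy*, meaning $|x|>\delta D$. Let $g$ be 1 on the valid heavy examples and 0 elsewhere.

Put $\gamma=\log m/(8w)\le1/8$. Choose $\lfloor m/2\rfloor$ independent sets $T_i\subseteq\{1,\ldots,D\}$, each containing every element independently with probability $\gamma$. Let $F$ be 0 exactly when the example is invalid or $x$ vanishes on some $T_i$. Then $F$ is a conjunction of at most $m$ DOCFs.

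**Lemma 5.1.2.** *$F$ and $g$ satisfy H1 with $\epsilon=m^{-\delta D/(16w)}$.*

**Proof.** They agree on invalid examples. On a heavy example, the probability of disagreement is at most
$$m(1-\gamma)^{\delta D}\le m^{1-\delta D/(8w)}\le\epsilon,$$
by (5.1).

For a light example, $x$ vanishes on $T_i$ with probability at least $(1-\gamma)^{2w}\ge4^{-2\gamma w}=m^{-1/2}$. Since $m\ge n^2$ and $w\geq\log m$, the probability of disagreement is at most
$$\exp(-\lfloor m/2\rfloor/\sqrt m)\le\exp(-n/3)\le 2^{-\delta D/16}\le\epsilon.\qquad\square$$

### 5.2 The Number of Cells

**Lemma 5.2.1.** *$g$ is not an $s$-cell function.*

**Proof.** Define a distribution $\mu$ as follows. Choose a uniform set $U$ of $w$ columns, and choose $x$ uniformly among the vectors that vanish outside $U$. Let $\sigma$ mark the rows in which some column of $U$ is nonzero, and let $z$ hold the resulting gate values. The example is valid and light, so it lies in $S(g)$. Note that $\sigma$ and $z$ depend only on $U$.

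Let $A\subseteq S(g)$ be a cell that contains a point $(x,\sigma,z)$ of the support of $\mu$. Let $B$ be the matrix whose rows are the coefficients of the $x$-variables in the defining forms of $A$.

Suppose that $y\ne0$ satisfies $By=0$ and $Hy=0$. Then $(x+y,\sigma,z)$ is valid and lies in $A$. By Lemma 5.1.1, $|y|>\delta D$, so $|x+y|>\delta D-w>2w$. This example is therefore heavy, which contradicts $A\subseteq S(g)$.

Thus $B$ is injective on the kernel of $H$, and it has a set $P$ of at least $D-L$ independent columns. We have
$$\Pr[\,|U\setminus P|\ge w/2\,]\le 2^w16^{-w/2}=2^{-w}.$$
For any other $U$, the columns of $B$ in $U$ have rank at least $w/2$. Given $U$, the entries of $x$ in $U$ are uniform and all other entries of the example are constant. By Lemma 2.2.1,
$$\mu(A)\le2^{-w}+2^{-w/(2p)}\le\frac1{2s}.$$
Hence $s$ cells contained in $S(g)$ cannot cover the support of $\mu$. □

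**Proof of Theorem 5.1.** Since $D=\Omega(n)$ and $w=O(\log s)$, we have $\epsilon\le m^{-cn/\log s}$ for small $c$. The theorem follows from Lemmas 5.1.2, 5.2.1, 3.2 and 3.1. □

**Corollary 5.2.2.** *Fix $N$. In the range of Theorem 5.1, the optimal number of queries for learning conjunctions of $m$ DOCFs by conjunctions of $s$ DOCFs is $m^{\Theta(n/\log s)}$, with or without membership queries. For $m=n^2$ and any polynomial $s\geq m$, it is $2^{\Theta(n)}$.*

## 6 A Lower Bound for Decision Trees

The targets of Section 5 need not have small trees, since a tree would have to find a set $T_i$ on which $x$ vanishes. We use a different construction, in which a few linear tests identify the relevant coset.

**Theorem 6.1.** *For every $N$ that is not a power of two there is $c>0$ such that the following holds for all large $n$ and all $n^2\le m\le2^n$. Let $s\le 2^{c\sqrt{n\log m}}$. Any learner for counting trees of size at most $m$ over $Z_N^n$ that uses $s$-cell hypotheses and succeeds with probability at least $1/2$ needs at least $2^{c\sqrt{n\log m}}$ queries.*

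An example will contain vectors $u,v$ and a matrix $M$. The targets enforce that $M-uv^T$ is zero or has high rank. They then multiply this difference by a random vector, as in Freivalds' test [13].

The first step requires a tree to verify products, which it can do if the example also supplies certain squares. A hypothesis could use those same squares to verify all of $M=uv^T$. To prevent this we split one factor into additive shares, as in private circuits [20], and supply only the squares of the shares.

### 6.1 Algebraic Tools

Fix an odd prime $p\mid N$. Let $K$ be the field with $q=p^e$ elements, identified with $Z_p^e$ as a vector space. We use one deep published result, the linear bound on the bilinear complexity of multiplication.

**Proposition 6.1.1** ([9, 4]). *There is an integer $\kappa$, depending only on $p$, such that for every $e$ there are $Z_p$-linear maps $\xi_i,\psi_i:K\to Z_p$ and elements $\omega_i\in K$, $1\le i\le\kappa e$, with*
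$$xy=\sum_i\xi_i(x)\psi_i(y)\,\omega_i\qquad\text{for all }x,y\in K.$$

The next lemma gives rank-one tests that detect all matrices of low rank. Such tests are studied in [12].

**Lemma 6.1.2.** *Let $1\le k\le d$ and $R=6dk$. There are vectors $\alpha_j,\beta_j\in K^d$, $1\le j\le R$, such that every nonzero matrix in*
$$\mathcal E=\{E\in K^{d\times d}\mid\alpha_j^TE\beta_j=0\text{ for all }j\}$$
*has rank greater than $k$.*

**Proof.** Choose the vectors independently and uniformly. A fixed $E\ne0$ passes each test with probability at most $2/q\le q^{-1/3}$, so it passes all of them with probability at most $q^{-2dk}$. There are fewer than $q^{2dk}$ nonzero matrices of rank at most $k$. □

**Lemma 6.1.3.** *For $y,z\in Z_p$, we have $z=y^2$ if and only if $z+2\lambda y+\lambda^2\ne\nu$ for all $\lambda\in Z_p$ and all nonsquares $\nu\in Z_p$.*

**Proof.** The expression equals $(y+\lambda)^2+(z-y^2)$. So the condition says that the set of squares, including 0, is closed under adding $z-y^2$. A nonempty proper subset of $Z_p$ is not closed under adding any nonzero element. □

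Thus a tree can check that one linear form is the square of another with at most $p^2$ counting functions.

### 6.2 The Targets

Let $d=\Gamma k$, where $\Gamma$ is a large constant depending on $p$. The integers $e$ and $k$ will be chosen at the end. An example contains $u,v\in K^d$ and $M\in K^{d\times d}$, written as variables over $Z_p$.

For each pair $\pi=(j,i)$ with $j\le R$ and $i\le\kappa e$, define the linear forms
$$x_\pi=\xi_i(\alpha_j^Tu),\qquad y_\pi=\psi_i(\beta_j^Tv).$$
For each $\pi$, the example has further variables over $Z_p$, namely $X_\pi$ and
$$y_{\pi t},\quad Y_{\pi t},\quad P_{\pi t}\qquad(1\le t\le100).$$
We call the $y_{\pi t}$ *shares*.

Let $W=ed^2$ be the number of variables in $M$. The number of other variables is
$$2ed+301\kappa eR\le(2+1806\kappa)W/\Gamma.$$
Choose $\Gamma$ so that this is at most $W/100$. Then also $eR\le W/100$.

An example is *valid* if the following hold for all indices:

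**V1:** $\sum_t y_{\pi t}=y_\pi$.

**V2:** $X_\pi=x_\pi^2$, $\;Y_{\pi t}=y_{\pi t}^2$, and $X_\pi+Y_{\pi t}+2P_{\pi t}=(x_\pi+y_{\pi t})^2$.

**V3:** $\alpha_j^TM\beta_j=\sum_i\big(\sum_tP_{(j,i)t}\big)\omega_i$.

Since $p$ is odd, V2 gives $P_{\pi t}=x_\pi y_{\pi t}$. By Proposition 6.1.1, when V1 and V2 hold, V3 is equivalent to
$$M-uv^T\in\mathcal E. \tag{6.1}$$

Let $g$ be 1 exactly on the valid examples with $M\ne uv^T$. For a uniform $\ell\in K^d$, let $F$ be 1 exactly on the valid examples with $\ell^T(M-uv^T)\ne0$.

**Lemma 6.2.1.** *$F$ has a counting tree of size at most $(p^2+q)W$. Moreover, $F$ and $g$ satisfy H1 with $\epsilon=q^{-k}$.*

**Proof.** V1 and V3 are linear over $Z_p$, and V2 is covered by Lemma 6.1.3. So validity is checked by a path of at most $p^2W$ tests, where each failure leads to a leaf labeled 0.

At the end of this path, a subtree with $q$ exits determines $\lambda=\ell^Tu$. At each exit, $ed$ linear tests check whether $\ell^TM=\lambda v^T$. This adds $q(ed+1)\le qW$ leaves.

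The functions can differ only on valid examples with $E=M-uv^T\ne0$. By (6.1) and Lemma 6.1.2, such an $E$ has rank greater than $k$. Hence $\Pr[\ell^TE=0]\le q^{-k}$. □

### 6.3 The Number of Cells

Let $\mu$ be the following distribution on $S(g)$. Choose $u$ and $v$ uniformly and set $M=uv^T$. Choose the shares uniformly subject to V1, and determine the other variables by V2.

**Proposition 6.3.1.** *Every cell $A\subseteq S(g)$ satisfies $\mu(A)\le2\cdot2^{-ed/(52p^4)}$.*

We divide the proof according to how the defining forms use the squares $Y_{\pi t}$. If they use many squares in independent ways, an exponential sum bounds $\mu(A)$. Otherwise their coefficients on the squares form a matrix of low rank plus a sparse matrix, and we can make most of the forms affine in $v$. Chattopadhyay and Wigderson [7] use a division of this kind for linear systems over composite moduli.

For a form $f$, let $Y(f)$ be its vector of coefficients on the variables $Y_{\pi t}$. Its *$M$-part* is the sum of its terms in the variables of $M$.

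Call a sequence of forms $f_1,\ldots,f_r$ *spread* if there are 12 disjoint sets $J_1,\ldots,J_{12}$, each of $r$ positions $(\pi,t)$, such that $Y(f_1),\ldots,Y(f_r)$ restricted to each $J_l$ form an invertible matrix. The empty sequence is spread.

**Lemma 6.3.2.** *If $f_1,\ldots,f_r$ is spread, then $\Pr_\mu[f_1\ne0,\ldots,f_r\ne0]\le(1-p^{-2})^r$.*

**Proof.** Fix $u$ and $v$. The share vectors $(y_{\pi t})_t$ are then independent for different $\pi$. Each is uniform on a translate of the hyperplane $\sum_ty_{\pi t}=0$.

A diagonal quadratic form with $a\ge1$ nonzero coefficients has rank at least $a/3$ on this hyperplane. For $a\ge3$ this holds because restriction to a hyperplane lowers the rank by at most 2. For $a\le2$, take a position with a nonzero coefficient and a position with a zero coefficient. The quadratic form is nonzero at the difference of the two unit vectors, so its rank on the hyperplane is at least 1.

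For $\lambda\in Z_p^r$ put $f_\lambda=\sum_i\lambda_if_i$. With $u$ and $v$ fixed, $f_\lambda$ is a sum of polynomials of degree at most 2, one in each share vector. Their quadratic parts are diagonal, with coefficients $Y(f_\lambda)$.

Let $\zeta$ be a primitive complex $p$-th root of unity. The standard Gauss sum bound says that a quadratic polynomial $G$ whose quadratic part has rank $a$ satisfies $|\mathbf E\,\zeta^{G}|\le p^{-a/2}$. Hence
$$|\mathbf E\,\zeta^{f_\lambda}|\le p^{-|Y(f_\lambda)|/6}\le\prod_{l=1}^{12}p^{-|Y(f_\lambda)_{J_l}|/6}\le\frac1{12}\sum_{l=1}^{12}p^{-2|Y(f_\lambda)_{J_l}|},$$
where the last step is the inequality of arithmetic and geometric means.

As $\lambda$ ranges over $Z_p^r$, so does $Y(f_\lambda)_{J_l}$ for each $l$. Therefore
$$\sum_\lambda|\mathbf E\,\zeta^{f_\lambda}|\le\left(1+(p-1)p^{-2}\right)^r\le(1+1/p)^r.$$
By Fourier inversion, $(f_1,\ldots,f_r)$ takes each value with probability at most $p^{-r}(1+1/p)^r$. Summing over the $(p-1)^r$ values with no zero entry proves the lemma. □

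**Lemma 6.3.3.** *Suppose every defining form $f$ of a cell $A'$ has $|Y(f)|\le11$, and the $M$-parts of these forms have rank at least $0.98W$. Then $\mu(A')\le2\cdot2^{-ed/(2p)}$.*

**Proof.** Take at least $0.98W$ defining forms with independent $M$-parts. For each $\pi$ choose $t(\pi)\in\{1,\ldots,100\}$ uniformly. Say that a form *survives* if it contains none of the variables $Y_{\pi,t(\pi)}$. Each form survives with probability at least $0.89$. So we can fix the choices so that at least $0.87W$ forms survive.

There are at most $W/100$ variables outside $M$. Eliminating them, we find a space $\Lambda$ of $Z_p$-linear forms in $M$ alone, of dimension at least $3W/4$. Each member of $\Lambda$ is, up to an additive constant, a linear combination of surviving forms. Let $\Lambda^\perp$ be the common kernel of $\Lambda$. Then
$$|\Lambda^\perp|\le p^{W/4}=q^{d^2/4}.$$

For $u\in K^d$ let $V_u=\{v\mid uv^T\in\Lambda^\perp\}$. Call $u$ *exceptional* if $|V_u|\ge q^{d/2}$. Suppose $u_1,\ldots,u_a$ are exceptional and linearly independent over $K$. Then
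$$(v_1,\ldots,v_a)\mapsto\sum_iu_iv_i^T$$
maps $V_{u_1}\times\cdots\times V_{u_a}$ injectively into $\Lambda^\perp$, so $a\le d/2$. The exceptional vectors thus lie in a $K$-subspace of dimension at most $d/2$. A uniform $u$ is exceptional with probability at most $q^{-d/2}$.

Under $\mu$, the vectors $u$, $v$ and the shares $y_{\pi t}$ with $t\ne t(\pi)$ are independent and uniform. Fix these shares and a nonexceptional $u$. By V1, each remaining share is an affine function of $v$ over $Z_p$. So are $M=uv^T$ and $P_{\pi t}=x_\pi y_{\pi t}$. The variables $X_\pi$, and the variables $Y_{\pi t}$ with $t\ne t(\pi)$, are constant.

Hence every surviving form is affine in $v$. The span of their linear parts contains $v\mapsto\lambda(uv^T)$ for every $\lambda\in\Lambda$. Their common kernel therefore lies in $V_u$, and their rank over $Z_p$ is at least $ed/2$. By Lemma 2.2.1,
$$\mu(A')\le q^{-d/2}+2^{-ed/(2p)}\le2\cdot2^{-ed/(2p)}.\qquad\square$$

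**Proof of Proposition 6.3.1.** We may assume that $A$ contains a point of the support of $\mu$. Suppose the $M$-parts of all defining forms vanish at some nonzero $E\in\mathcal E$. Add $E$ to the matrix $M$ of this point. The new point lies in $A$, is valid by (6.1), and has $g=1$. This contradicts $A\subseteq S(g)$. Hence the $M$-parts have rank at least
$$\dim_{Z_p}\mathcal E\ge W-eR\ge0.99W.$$

Let $f_1,\ldots,f_r$ be a longest spread sequence of defining forms, with sets $J_1,\ldots,J_{12}$ and union $J$. Put $\rho=ed/(52p\log p)$, and note that $\rho\le W/100$. If $r>\rho$, then Lemma 6.3.2 gives
$$\mu(A)\le2^{-\rho/p^2}\le2^{-ed/(52p^4)}.$$

Now assume $r\le\rho$, and let $f$ be any defining form. For each $l$, subtract from $f$ the combination of $f_1,\ldots,f_r$ that cancels its coefficients on $J_l$. Call the result $f^{(l)}$.

Suppose every $Y(f^{(l)})$ has at least 12 nonzero entries outside $J$. Then we can choose distinct positions $j_1,\ldots,j_{12}\notin J$ with $Y(f^{(l)})_{j_l}\ne0$. The sets $J_l\cup\{j_l\}$ show that $f_1,\ldots,f_r,f$ is spread, contrary to the choice of $r$.

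So some $Y(f^{(l)})$ has at most 11 nonzero entries outside $J$. We can therefore write
$$f=f'+f'',$$
where $|Y(f')|\le11$, and $f''$ is a linear combination of the $13r$ forms $f_1,\ldots,f_r$ and $Y_{\pi t}$, $(\pi,t)\in J$. As $f$ ranges over the defining forms, the $M$-parts of the forms $f'$ have rank at least $0.99W-r\ge0.98W$.

Each assignment of values to these $13r$ forms gives every $f''$ a constant value $c_f$. The points of $A$ with that assignment lie in the cell defined by the forms $f'+c_f$. Thus $A$ is covered by at most $p^{13r}$ cells to which Lemma 6.3.3 applies. It follows that
$$\mu(A)\le p^{13\rho}\cdot2\cdot2^{-ed/(2p)}=2\cdot2^{-ed/(4p)},$$
which is within the claimed bound. □

**Proof of Theorem 6.1.** Put
$$c_1=\min\left\{\frac1{4\log p},\frac1{2\Gamma^2}\right\},\qquad e=\lfloor c_1\log m\rfloor,\qquad k=\left\lfloor\sqrt{\frac{n}{2\Gamma^2e}}\right\rfloor.$$
For large $n$ we have $e\ge1$, and $m\le2^n$ gives $k\ge1$. Also $W\le n/2$, so there are at most $n$ variables.

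By Lemmas 6.2.1 and 3.2, the targets over $Z_N^n$ have size at most $(p^2+q+1)n$. This is at most $m$ for large $n$, because $q\le m^{1/4}$ and $n\le m^{1/2}$.

H1 holds with $\epsilon=p^{-ek}$. By Proposition 6.3.1, H2 holds for every $s<\frac12\,2^{ed/(52p^4)}$. Since
$$ed\ge ek=\Omega(\sqrt{ne})=\Omega(\sqrt{n\log m}),$$
Lemmas 3.2 and 3.1 give the theorem. □

Taking $\log s=\Theta(\sqrt{n\log m})$ in Theorem 4.1 gives the matching upper bound.

**Corollary 6.3.4.** *Fix $N$, not a power of two, and let $n^2\le m\le2^n$. Over all learners for counting trees of size at most $m$ that use counting trees as hypotheses, the smallest possible maximum of the number of queries and the hypothesis size is $2^{\Theta(\sqrt{n\log m})}$, with or without membership queries.*

## 7 Open Problems

1. Theorem 6.1 needs an odd prime factor of $N$. Are counting trees learnable with polynomially many queries and tree hypotheses of polynomial size when $N$ is a power of two? The case $N=2$ is that of parity decision trees.

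2. For trees we have matched Theorem 4.1 only where the number of queries and the hypothesis size balance. Do tree hypotheses of polynomial size force $2^{\Omega(n)}$ queries?

3. Can the algorithm of Theorem 4.1 be made to run in time $2^{O(\sqrt{n\log m})}$ at the balanced point? For a single cell and a fixed prime modulus, efficient algorithms with equivalence queries are known [8].

4. Our hard functions have no short description as a union of cosets, a representation studied for $N=2$ in [10]. Do similar query bounds hold when the hypotheses are decision lists whose tests are arbitrary cosets?
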